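\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\F}{\mathcal{F}}

\title{Fermi acceleration and nonequilibrium profits\\ in repeated simplified three player Kuhn poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Billingham's ordinary differential equation model of repeated play of full street simplified three player Kuhn poker, computed solutions do not converge, yet earn profit at close to an equilibrium rate. We show how far this observation can be taken in two ranges of the pot size, $P$, for arbitrary positive adjustment rates. For $\frac14(7+\sqrt{105})<P<5$, the equilibria lie in an attracting face of the phase space. Along every solution attracted to this face, the profit accumulated by time $t$ is within $O(\sqrt t)$ of its equilibrium value, and the exponent $\frac12$ cannot be reduced. The lower bound is a form of Fermi acceleration: the lengths of Player 3's bluffing cycles can follow, to within a constant, any sequence that is large enough and has steps of at most one. This also produces chaos that is not transient. For $P$ close to $3.1$, even the rate of profit can be wrong. On a nonempty open set of initial conditions, Player 2's average loss oscillates for ever between about $70\%$ and $95\%$ of her equilibrium loss.
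\end{abstract}

\section{Introduction}

In \cite{Full}, Billingham found all of the equilibrium solutions of a simplified three player Kuhn poker, and modelled repeated play by eleven ordinary differential equations. His numerical solutions oscillate, or pass through long chaotic transients. As in the smaller game of \cite{SKP}, the profits nonetheless track those of an equilibrium. If this were a general law, equilibrium analysis would predict what the players win even though it does not predict how they play. His later paper, \cite{Ncards}, concerns equilibria with larger decks, and we know of no rigorous analysis of the profits in this model.

We treat two ranges of the pot size, which contain the examples $P=4.65$ and $P=3.1$ of \cite{Full}. In the first, the law holds near an attracting face of the phase space, with an error of order $\sqrt t$ that some solutions attain (Theorem~\ref{thm1}). In the second, it fails by an amount proportional to $t$ on an open set of initial conditions (Theorem~\ref{thm2}).

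The growth in Theorem~\ref{thm1} is impossible in two player, or pairwise, zero sum games with an interior equilibrium, where a conserved quantity keeps continuous time learning away from the boundary, \cite{MPP}. Growth like $\sqrt t$ is known there as an effect of discrete time steps, \cite{BP}. Here it arises because the periodic bluffing of Players 1 and 2 pumps Player 3's oscillation, much as a moving wall accelerates a ball in the Fermi--Ulam model, \cite{Ulam,Zh}. Our proof adapts two ideas of Mather: a second variation test that excludes minimising orbits from an interval of phases, \cite{M84}, and a change to the action that is supported on that interval, \cite{M93}. For chaotic learning in other games, see \cite{SAF,vSS}.

Theorem~\ref{thm2} rests on a cycle of geometrically increasing length, of the type discovered by Shapley, \cite{Sh}. Such cycles were related to replicator equations in \cite{GH}, and shown to give nonequilibrium payoffs in a specially constructed game in \cite{KLPT}. Testing their stability with a linear return map is a known method, \cite{KS,BiP}. Our contribution is to find a stable cycle in this poker game.

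Section~\ref{sec_model} recalls the model and states the two theorems, which are proved in Sections~\ref{sec_case1} and~\ref{sec_case2}.

\section{The game and the model of repeated play}\label{sec_model}

Three players each receive one card from the deck A $>$ K $>$ Q $>$ J, and contest a pot of $P$ units. In turn they may check or bet one unit, and after a bet the others call or fold. The holder of J may neither bet nor call. Player $i$ bets with A at frequency $a_i$, bluffs with Q at frequency $b_i$, and calls with K at frequency $c_i$ directly after a bet and $d_i$ after a bet and a fold. Since $a_3=1$, there are eleven frequencies.

Let $E_i$ be Player $i$'s expected profit per deal. For a frequency $f$ that she controls, we call $g_f=24\,\partial E_i/\partial f$ its \emph{gain}. With $q=P+1$, the expressions in \cite{Full} give
\begin{equation}\label{gains}
\begin{aligned}
g_{a_1}&=2(c_2+d_3)-2b_3-(2+c_3)b_2, & g_{b_1}&=2P-4-q(c_2+d_3),\\
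g_{c_2}&=Pb_1-2a_1, & g_{d_3}&=qb_1-2a_1,\\
g_{a_2}&=2d_1+(2-b_1)c_3-(2+c_1)b_3, & g_{b_2}&=2P-4+2a_1-q(c_3+d_1),\\
g_{c_3}&=(P+a_1)b_2-(2-b_1)a_2, & g_{d_1}&=qb_2-2a_2,\\
g_{c_1}&=(P+a_2)b_3+b_2-2, & g_{d_2}&=qb_3+b_1-2,\\
g_{b_3}&=2P-4+2a_1+2a_2-q(c_1+d_2),
\end{aligned}
\end{equation}
along with $E_3=-E_1-E_2$ and
\begin{equation}\label{profits}
\begin{aligned}
24E_1&=a_1g_{a_1}+b_1g_{b_1}+c_1g_{c_1}+d_1g_{d_1}+(2-P)b_3+(2-P+c_3)b_2,\\
24E_2&=a_2g_{a_2}+b_2g_{b_2}+c_2g_{c_2}+d_2g_{d_2}+(2-P+c_1)b_3+(2-P)b_1.
\end{aligned}
\end{equation}
The model, and the accumulated profits $p_i$, are
\begin{equation}\label{ode}
\dot f=k_ff(1-f)g_f,\qquad p_i(t)=\int_0^tE_i\,dt.
\end{equation}
Throughout, the rates $k_f$ are arbitrary positive constants. The computations in \cite{Full} use $k_f=1$.

A solution is \emph{interior} if all eleven frequencies lie in $(0,1)$. We write the \emph{score} of a frequency with the corresponding capital letter, $F=k_f^{-1}\log\{f/(1-f)\}$. Then $f=\sigma(k_fF)$, where $\sigma(x)=1/(1+e^{-x})$, and
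\begin{equation}\label{score}
\dot F=g_f,\qquad \int_0^tfg_f\,dt=\Big[k_f^{-1}\log\big(1+e^{k_fF}\big)\Big]_0^t=F^+(t)+O(1).
\end{equation}
Here $x^\pm=\max(\pm x,0)$.

For $P_8\equiv\frac14(7+\sqrt{105})\approx4.31<P<5$, Solution 9 of \cite{Full} is the family of equilibria with $a_1=a_2=c_3=1$, $c_2=0$ and
\begin{equation}\label{sol9}
b_1=b_2=\frac2q,\quad b_3=\frac{2P}{q^2},\quad d_1=\frac{P-3}q,\quad d_3=\frac{2P-4}q,\quad c_1+d_2=\frac{2P}q.
\end{equation}
Its members all have the same profits, $E_i^*$.\footnote{For $P$ up to $P_9\approx4.41$ the game also has Solutions 7 and 8, which lie outside the face defined below and are reported in \cite{Full} to be unstable. In this range of pot sizes, the equilibria referred to here and in the abstract are those of Solution 9.} Let $\F$ be the invariant face on which $a_1=a_2=c_3=1$, $c_2=0$ and the other seven frequencies lie in $(0,1)$. We say that a solution is \emph{attracted to $\F$} if these seven frequencies lie in $(0,1)$ and
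\[\rho\equiv(1-a_1)+(1-a_2)+(1-c_3)+c_2\]
tends to zero exponentially fast. A \emph{bluffing cycle} is the interval between successive times at which $b_3$ rises through $\frac12$.

\begin{theorem}\label{thm1}
Let $P_8<P<5$.
\begin{enumerate}
\item[(a)] Every solution that starts close enough to a point of $\F$ is attracted to $\F$. Every solution attracted to $\F$ has $p_i(t)=E_i^*t+O(\sqrt t)$ for $i=1,2,3$.
\item[(b)] There are constants $L_*$ and $\Gamma$ with the following property. Given any sequence $L_0,L_1,\ldots\geq L_*$ with $|L_{j+1}-L_j|\leq1$, there is an interior solution attracted to $\F$ whose $j$th bluffing cycle has length within $\Gamma$ of $L_j$ for every $j$.
\item[(c)] There is an interior solution attracted to $\F$ for which
\[\limsup_{t\to\infty}\frac{|p_i(t)-E_i^*t|}{\sqrt t}>0\quad\text{for }i=1,2,3.\]
\item[(d)] The flow has positive topological entropy on a compact subset of $\F$.
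\end{enumerate}
\end{theorem}

For $3<P<\frac14(3+\sqrt{97})\approx3.21$, the classification in \cite{Full} shows that every equilibrium belongs to the family called Solution 2. Player 2's profit there is $E_2^*=(P-4)/(12q)<0$.

\begin{theorem}\label{thm2}
There is an open interval containing $3.1$ such that, for each $P$ in it and each choice of rates, a nonempty open set of interior initial conditions gives
\[0.69<\liminf_{t\to\infty}\frac{p_2(t)}{E_2^*t}<0.70,\qquad 0.94<\limsup_{t\to\infty}\frac{p_2(t)}{E_2^*t}<0.95.\]
\end{theorem}

\section{Case 1: $P_8<P<5$}\label{sec_case1}

Up to errors of $O(\rho)$, the seven scores satisfy
\begin{gather}
\dot B_1=2P-4-qd_3,\quad \dot D_3=qb_1-2,\qquad \dot B_2=P-3-qd_1,\quad \dot D_1=qb_2-2,\label{osc}\\
\dot B_3=2P-q(c_1+d_2),\qquad \dot C_1=qb_3+b_2-2,\qquad \dot D_2=qb_3+b_1-2.\label{driven}
\end{gather}
Equations (\ref{osc}) are two independent Hamiltonian oscillators. The first conserves
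\[\int(qb_1-2)\,dB_1+\int(qd_3-2P+4)\,dD_3.\]
This function is strictly convex, has bounded gradient and, since $0<2P-4<q$, tends to infinity with $|B_1|+|D_3|$. The second oscillator is similar. Together they force (\ref{driven}). We set
\[\beta=\frac{2P}q,\qquad\alpha=q-\beta=\frac{P^2+1}q,\]
and let $Y$ be an antiderivative of $qb_3-\beta$. On $\F$ we then have
\begin{equation}\label{Y}
\frac{d}{dt}(C_1-Y)=b_2-\frac2q,\qquad\frac{d}{dt}(D_2-Y)=b_1-\frac2q.
\end{equation}

\subsection{The upper bound}\label{sec_upper}

Consider a solution on an interval $[0,t]$ on which $\int\rho\,dt$ is bounded. The constants below depend on this bound and on a bound for the seven initial scores, but not on $t$.

The energies of the two oscillators change by $O(\int\rho\,dt)$, so $B_1$, $D_3$, $B_2$ and $D_1$ are bounded. The integrals of $b_1$, $b_2$, $d_1$ and $d_3$ are therefore within $O(1)$ of $t$ times their values in (\ref{sol9}). By (\ref{Y}), $C_1-Y$ and $D_2-Y$ are bounded too. Define $H=V(B_3)+U(Y)$, where
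\[V(B_3)=\int_0^{B_3}(qb_3-\beta)\,dB_3=\alpha B_3^++\beta B_3^-+O(1),\qquad U(Y)=2Y^++2PY^-.\]
For almost every time, and some $k>0$,
\[\dot H=q\dot Y\,(2\cdot1_{Y>0}-c_1-d_2)+O(\rho)=O\big(|\dot Y|e^{-k|Y|}+\rho\big).\]
Suppose that $H$ has a large value $H_0$ at some time. Since $\dot B_3$ and $\dot Y$ are bounded, there is a constant $\delta>0$ such that one of $|Y|$ and $|B_3|$ exceeds $\delta H_0$ throughout the next $\delta H_0$ units of time. In the first case, $e^{-k|Y|}$ is negligible. In the second, $Y$ is monotonic, so $\int|\dot Y|e^{-k|Y|}dt\leq2/k$. In both, $H$ changes by $O(1)$, and hence $H^2$ by $O(H_0)$, in a time $\delta H_0$. It follows that $H^2=O(1+t)$, and so
\[Y=O(1+\sqrt t),\qquad \int_0^tb_3\,dt=\frac{2P}{q^2}t+\frac Yq+O(1).\]

Up to errors of $O(\rho)$, (\ref{profits}) becomes
\begin{align*}
24E_1&=2d_3-Pb_2-Pb_3+b_1g_{b_1}+c_1g_{c_1}+d_1g_{d_1},\\
24E_2&=2+2d_1-(P-1)b_1-Pb_3+b_2g_{b_2}+d_2g_{d_2}.
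\end{align*}
The gains that appear here vanish at Solution 9. Integrating with (\ref{score}), and noting that $Y^+-PY/q=U(Y)/(2q)$, we obtain
\begin{equation}\label{exact}
(p_1,p_2,p_3)=(E_1^*,E_2^*,E_3^*)\,t+\frac{U(Y)}{48q}\,(1,1,-2)+O(1).
\end{equation}
This proves the estimate in (a).

It remains to show that $\F$ attracts. Up to $O(\rho)$, the quantities $g_{a_1}$, $g_{a_2}$, $g_{c_3}$ and $-g_{c_2}$ are at least
\[2d_3-2b_3-3b_2,\qquad 2-b_1-3b_3,\qquad qb_2-2+b_1,\qquad 2-Pb_1.\]
These functions are affine and positive at (\ref{sol9}). For the first, the value is $2(2P^2-7P-7)/q^2$, which is positive because $P>P_8$. Their integrals therefore grow linearly, with error $O(1+\sqrt t)$, and
\begin{equation}\label{decay}
\rho(t)=O\big(\rho(0)e^{-\kappa t}\big)
\end{equation}
for small $\rho(0)$, where $\kappa>0$ depends only on $P$ and the rates. If $\rho(0)$ is small enough, $\int\rho\,dt$ can never reach one, so (\ref{decay}) holds for all time. This completes the proof of (a).

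\subsection{The choice of forcing}

We now work on $\F$. The period of each oscillator in (\ref{osc}) is a continuous and unbounded function of its energy, so we can give both the same large period, $T$. On a large orbit, $B_i$ crosses zero twice per period, at a speed that is bounded below. Over one period, $b_i$ therefore differs by $O(1)$ in $L^1$ from the indicator function of an interval. This interval has length $2T/q+O(1)$, because the mean of $b_i$ is $2/q$.

Until the end of Section~\ref{sec_min}, we measure time, scores and $Y$ in units of $T$, write $B$ for $B_3$, and use $O(\cdot)$ with constants that are independent of $T$. By (\ref{Y}), $C_1=Y+W_1(t)$ and $D_2=Y+W_2(t)$, where $W_1$ and $W_2$ have period one, and
\begin{equation}\label{forced}
\dot Y=q\,\sigma(k_{b_3}TB)-\beta,\qquad
\dot B=2P-q\,\sigma\big(k_{c_1}T(Y+W_1)\big)-q\,\sigma\big(k_{d_2}T(Y+W_2)\big).
\end{equation}
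Conversely, every solution of (\ref{forced}) gives a solution on $\F$. We are free to choose the phases of $W_1$ and $W_2$ and their additive constants.

Let $\omega$ be a continuous function of period one, with slope $(P-1)/q$ on $(0,2/q)$ and slope $-2/q$ on $(2/q,1)$. We choose
\[W_1(t)=\omega(t)+O(1/T),\qquad W_2(t)=\omega(t-\theta)-\alpha\theta+O(1/T),\qquad\theta=\frac\beta{2q}.\]

To see the purpose of this choice, ignore the $O(1/T)$ terms and define $s_+(\tau)$ and $s_-(\tau)$ by
\[\alpha(s_+-\tau)+\omega(s_+)=0,\qquad-\beta(s_--\tau)+\omega(s_-)=0.\]
If $Y=\alpha(t-\tau)$, then $C_1$ and $D_2$ vanish at the times $s_+(\tau)$ and $s_+(\tau)+\theta$. If $Y=-\beta(t-\tau)$, they vanish at $s_-(\tau)$ and $s_-(\tau-\frac12)+\theta$. The sums of these pairs of times are
\[\Sigma_+(\tau)=2s_+(\tau)+\theta,\qquad\Sigma_-(\tau)=s_-(\tau)+s_-(\tau-\tfrac12)+\theta,\]
which are continuous and piecewise linear.

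Where $\omega$ rises, $\alpha+\omega'=P$ and $\beta-\omega'=1$. Where it falls, $\alpha+\omega'=P-1$ and $\beta-\omega'=2$. Hence $s_+'=\alpha/P$ on some interval $I$, modulo one. Also $s_-'=\beta$ on an interval of length $2/(q\beta)=1/P$, modulo one, and $s_-'=\beta/2$ elsewhere. Since $1/P<\frac12$, this interval is disjoint from its translate by $\frac12$. We conclude that
\begin{equation}\label{slopes}
\Sigma_+'=\frac{2\alpha}P\ \text{ on }I+\mathbb Z,\qquad\Sigma_-'\leq\frac{3\beta}2\ \text{ almost everywhere}.
\end{equation}

\subsection{Arches and their action}

An \emph{arch} is a segment of a solution of (\ref{forced}) between successive zeros of $Y$. Given times $\tau_0<\tau_1<\cdots$, we will join $\tau_n$ to $\tau_{n+1}$ by an arch on which $Y>0$ if $n$ is even, and $Y<0$ if $n$ is odd. Let $\Delta_n=\tau_{n+1}-\tau_n$, and put
\[(z_n,\gamma_n,\Sigma_n)=\begin{cases}(\alpha\tau_n,\,1,\,\Sigma_+)&n\text{ even},\\(\beta\tau_n,\,P,\,\Sigma_-)&n\text{ odd},\end{cases}\qquad\hat\tau_n=\frac{z_n+z_{n+1}}q,\]
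\begin{equation}\label{R}
R_n=\frac q2\Sigma_n(\tau_n)-\gamma_{n-1}\hat\tau_{n-1}-\gamma_n\hat\tau_n.
\end{equation}

\begin{lemma}\label{lem_arch}
There is a constant $\Delta_*$ such that the following holds for all large $T$, uniformly over times with every $\Delta_n\geq\Delta_*$. There is an arch from $\tau_n$ to $\tau_{n+1}$, on which $B$ has a single zero, at time $\hat\tau_n+O(1/T)$. There is also a smooth function $S_n(\tau_n,\tau_{n+1})$, unchanged when one is added to both arguments, such that
\begin{equation}\label{dS}
\frac{\partial S_n}{\partial\tau_{n+1}}=\frac{\alpha\beta}q\gamma_n\Delta_n+O(1),\qquad
\frac{\partial(S_{n-1}+S_n)}{\partial z_n}=R_n+O(1/T).
\end{equation}
If the second of these derivatives vanishes, the arches that meet at $\tau_n$ form a single solution.
\end{lemma}

\begin{proof}
Fix $Y_*>1+\sup|W_i|$, independently of $T$. Start from $Y=0$ at time $\tau_n$, with $B$ greater than a large constant. Since $|\dot B|\leq2P$, $Y$ rises to $Y_*$ while $B$ is still large. For as long as $Y\geq Y_*$, $\dot B$ is exponentially close to $-2$. Thus $B$ falls through zero, and $Y$ turns and comes back to $Y_*$ with $B$ large and negative. Finally, $Y$ falls to zero while $B\leq-1$. Call these the first, middle and last parts of the arch. Negative arches are similar, with $\dot B$ close to $2P$ in the middle part.

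The score $B$ crosses zero at a speed that is bounded below. So do the scores $Y+W_i$, since $\alpha+\dot W_i\geq P-1$ and $\beta-\dot W_i\geq1$. The tails of $\sigma$ are exponentially small, and in the middle part $B$ and $Y$ move at speeds bounded below, apart from a bounded interval during which $Y$ turns. Hence each $\sigma$ in (\ref{forced}) differs from the corresponding step function by $O(1/T)$ in $L^1$, however long the arch is.

In particular, $Y$ is within $O(1/T)$ of the tent function with slopes $\alpha$ and $-\beta$ that vanishes at the ends of the arch. The corner of this tent is at $\hat\tau_n$, which locates the zero of $B$.

Next we show that the length of the arch increases with the initial value of $|B|$. The variational equations have the form $\delta\dot Y=\nu_1\delta B$ and $\delta\dot B=-\nu_2\delta Y$, with $\nu_1,\nu_2\geq0$. As $T\to\infty$, on the first and last parts we have $\int\nu_1=o(1)$ and $\int\nu_2=O(1)$. On the middle part, $\int\nu_1=q/(2\gamma_n)+o(1)$ and $\int\nu_2=o(1)$. The solution that starts from $(\delta Y,\delta B)=(0,1)$ therefore ends with $\delta Y=q/(2\gamma_n)+o(1)>0$. This gives the required monotonicity, with a nonzero derivative. Every length $\Delta_n\geq\Delta_*$ thus determines one such arch, which depends smoothly on its endpoints.

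The system (\ref{forced}) has the Hamiltonian
\[\mathcal H=V(B)+\int_0^Y\{q(c_1+d_2)-2P\}\,dY,\]
where, in the present units, $V(B)=\alpha B^++\beta B^-+O(1/T)$. Let $S_n=\frac12\int(\mathcal H\,dt-B\,dY)$ along the arch. Since $Y=0$ at both ends, the first variation formula gives
\[\frac{\partial S_n}{\partial\tau_{n+1}}=\tfrac12V(B(\tau_{n+1})),\qquad\frac{\partial S_n}{\partial\tau_n}=-\tfrac12V(B(\tau_n)).\]
Now $|B(\tau_{n+1})|=2\gamma_n(\tau_{n+1}-\hat\tau_n)+O(1)$, which yields the first formula in (\ref{dS}).

Let $B^{\rm in}$ and $B^{\rm out}$ be the values of $B$ at $\tau_n$ on the arches that end and begin there. Their difference is the integral of $2P-q(c_1+d_2)$ between the two adjacent zeros of $B$. For even $n$, up to $O(1/T)$, this is
\[B^{\rm in}-B^{\rm out}=2P(\hat\tau_n-\hat\tau_{n-1})-q\{2\hat\tau_n-\Sigma_+(\tau_n)\}=2R_n.\]
For odd $n$ it is
\[B^{\rm in}-B^{\rm out}=2P(\hat\tau_n-\hat\tau_{n-1})-q\{\Sigma_-(\tau_n)-2\hat\tau_{n-1}\}=-2R_n.\]
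Both values of $B$ are positive in the first case and negative in the second, so the second formula in (\ref{dS}) follows. Finally, $V$ is strictly monotonic on each of $B\geq1$ and $B\leq-1$, so $V(B^{\rm in})=V(B^{\rm out})$ implies that $B^{\rm in}=B^{\rm out}$.
\end{proof}

\subsection{Solutions with prescribed bluffing cycles}\label{sec_min}

Let $L_j$ be as in (b), and put $h_j=P\alpha\beta L_j/(q^2T)$, so that $h_{j+1}-h_j=O(1/T)$. Fix a smooth function $\phi$ with $\phi(\tau+1)=\phi(\tau)+1$, whose derivative vanishes outside the middle third of $I$, modulo one. For $N\geq2$, minimise
\[J=\sum_{n=0}^{2N-1}S_n(\tau_n,\tau_{n+1})-\sum_{j=0}^{N-1}h_j\{\phi(\tau_{2j+2})-\phi(\tau_{2j})\}\]
over all $\tau_0,\ldots,\tau_{2N}$ with every $\Delta_n\geq\Delta_*$. A minimiser with $0\leq\tau_0\leq1$ exists, because $J$ is unchanged by a common integer translation and grows quadratically in each $\Delta_n$. It has two properties.

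\medskip\noindent\emph{The arches have the prescribed lengths.} Let $n=2j$ or $2j+1$, and add one to every time after $\tau_n$. By (\ref{dS}), $J$ changes by $\alpha\beta\gamma_n\Delta_n/q-h_j+O(1)$, and this cannot be negative. If $L_*/T$ is large, it follows that $\Delta_n>\Delta_*+1$. We may then subtract one instead, and so
\begin{equation}\label{lengths}
\frac{\alpha\beta}q\gamma_n\Delta_n=h_j+O(1),\qquad\Delta_{2j}+\Delta_{2j+1}=\frac{L_j}T+O(1).
\end{equation}

\medskip\noindent\emph{For even $n$ with $0<n<2N$, we have $\phi'(\tau_n)=0$.} Suppose not, so that $\tau_n$ lies in the middle third of $I$. By (\ref{slopes}) and (\ref{R}), for as long as $\tau_n$ remains in $I$,
\[\frac{\partial R_n}{\partial z_n}=\frac1P,\qquad\frac{\partial R_{n\pm1}}{\partial z_{n\pm1}}\leq\Lambda\equiv\frac{3P-1}4.\]
The off-diagonal derivatives are symmetric. They equal $-P/q$ between $n-1$ and $n$, and $-1/q$ between $n$ and $n+1$.

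Displace $(z_{n-1},z_n,z_{n+1})$ by $x\mathbf e$, where $\mathbf e=(P/(q\Lambda),\,1,\,1/(q\Lambda))$ and $|x|\leq x_0$. The constant $x_0>0$ is chosen, independently of $T$, so that $\tau_n$ stays in $I$ and the constraints still hold. Along this line, (\ref{dS}) and $h_j-h_{j-1}=O(1/T)$ show that
\[\frac{dJ}{dx}=G(x)+O(1/T),\qquad G=\mathbf e\cdot(R_{n-1},R_n,R_{n+1}).\]
The function $G$ is continuous and piecewise linear, with
\begin{equation}\label{key}
G'\leq\frac1P-\frac{P^2+1}{q^2\Lambda}=-\frac{(P-1)(P^2-4P-1)}{Pq^2(3P-1)}\equiv-\eta.
\end{equation}
Since $P>P_8>2+\sqrt5\approx4.24$, we have $\eta>0$. Therefore
\[J(x_0)+J(-x_0)-2J(0)\leq-\eta x_0^2+O(1/T).\]
We now fix $T$ large enough to make this negative, which contradicts minimality.

\medskip
The constraints are inactive at the minimiser, and the terms in $\phi$ contribute nothing to $\partial J/\partial z_n$ for $0<n<2N$. By Lemma~\ref{lem_arch}, the arches form a solution of (\ref{forced}). Each $\tau_n$ is bounded independently of $N$ by (\ref{lengths}), so a diagonal subsequence as $N\to\infty$ gives a solution for all later times that satisfies (\ref{lengths}).

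On this solution, $b_3$ rises through $\frac12$ at the times $\hat\tau_{2j+1}+O(1/T)$. Successive times differ by
\[\frac\beta q\Delta_{2j+1}+\Delta_{2j+2}+\frac\alpha q\Delta_{2j+3}+O(1/T)=\frac{L_j}T+O(1).\]
In the original units, we have found a solution on $\F$ whose $j$th bluffing cycle has length $L_j+O(T)$.

\subsection{Interior solutions, acceleration and chaos}

We return to the original units and put the origin of time at $\tau_0$. Let $\mathbf x(t)$ denote the seven scores of the solution just found, and $\Phi(t,s)$ the propagator of its variational equations within $\F$.

These equations are block triangular. The two blocks from (\ref{osc}) give at most linear growth, since they belong to periodic orbits of planar Hamiltonian systems. The entries of the block from (\ref{driven}) are multiples of $db_3/dB_3$, $dc_1/dC_1$ and $dd_2/dD_2$. Their integrals over an arch are bounded independently of its length. By increasing $L_*$, we can therefore ensure that
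\[\|\Phi(t,s)\|=O(e^{\kappa|t-s|/4}),\]
with $\kappa$ as in (\ref{decay}).

Take a small $\epsilon>0$ and a continuous function $\xi$ with $|\xi(t)|\leq\epsilon e^{-\kappa t/2}$. Solve the equations for $a_1$, $a_2$, $c_3$ and $c_2$ with the other seven scores set to $\mathbf x+\xi$. If their initial values are fixed in $(0,1)$, close enough to $\F$, the argument that gave (\ref{decay}) shows that $\rho\leq\epsilon^2e^{-\kappa t}$ for every such $\xi$.

Let $\mathbf r=O(|\xi|^2+\rho)$ be the remainder when the seven gains are linearised about $\mathbf x$ within $\F$, and define
\[\tilde\xi(t)=-\int_t^\infty\Phi(t,s)\,\mathbf r(s)\,ds=O(\epsilon^2e^{-\kappa t}).\]
For small $\epsilon$, the map $\xi\mapsto\tilde\xi$ takes our convex set of functions into itself. It is continuous and compact in the topology of locally uniform convergence, so it has a fixed point by the Schauder--Tychonoff theorem. This is an interior solution, attracted to $\F$, whose seven scores stay within $\epsilon$ of $\mathbf x$. The zeros of $B_3$ are uniformly transverse, so they move by $O(\epsilon)$. This proves (b).

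For (c), take $L_j=L_*+j$. The $j$th cycle occurs at a time $t\sim j^2/2$. The largest value of $|Y|$ during it is of order $j$, and hence of order $\sqrt t$. Now apply (\ref{exact}).

For (d), choose an integer $n>2\Gamma+2$, and build the sequence $L_j$ from blocks of $2n$ terms. Each block either stays at $L_*$, or rises in unit steps to $L_*+n$ and falls back again. All of the corresponding solutions on $\F$ remain in one compact subset of $\F$. The $2^l$ choices of the first $l$ blocks take a time $O(l)$, and any two choices give a cycle whose lengths differ by more than two. Since the zeros of $B_3$ are uniformly transverse, these solutions separate by a fixed distance during that time. The entropy is therefore positive, which completes the proof of Theorem~\ref{thm1}.

\section{Case 2: $P$ close to $3.1$}\label{sec_case2}

We give the calculations for $P=3.1$. They involve only a simple root of a polynomial and finitely many strict inequalities, none of which depends on the rates. They therefore persist on an open interval of values of $P$.

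\subsection{A self-similar solution}

Set $a_1=b_1=c_3=0$ and $c_2=d_3=0.3$, so that $g_{c_2}=g_{d_3}=0$. Let $X=(A_2,B_2,D_1,B_3,C_1,D_2)$. We first study the \emph{switched system}, in which $\dot F=g_f$, and each of these six frequencies is one when its score is positive and zero when it is negative.

Write $f\up$ and $f\dn$ for the times at which $f$ switches on and off. We look for a solution that repeats the sequence
\[b_2\up,\ c_1\up,\ d_1\up,\ b_3\dn,\ b_2\dn,\ c_1\dn,\ d_2\dn,\ a_2\up,\ d_1\dn,\ b_3\up,\ a_2\dn,\ d_2\up.\]
A subscript $+$ refers to the next repetition. Let $r=2P-4$, $s=5-P$ and $m=P-1$, and define seven lengths by
\begin{gather*}
b_2\dn-b_2\up=2u,\qquad d_1\dn-b_2\dn=rv,\qquad b_3\up-d_2\dn=mw,\qquad d_2\dn-b_3\dn=mz,\\
b_3\dn-c_1\up=x,\qquad c_1\dn-b_3\dn=y,\qquad c_1\up-b_2\up=\zeta.
\end{gather*}

Each gain must integrate to zero between successive switches of its own frequency, which gives twelve conditions. Those for $B_2$, $D_1$ and $D_2$, and for the interval on which $A_2>0$, are
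\begin{gather*}
d_1\up-b_2\up=2su/q,\qquad (b_2\up)_+-d_1\dn=sv,\qquad d_1\dn-a_2\up=ru,\qquad a_2\dn-d_1\dn=su_+,\\
d_2\up-b_3\up=2w,\qquad(b_3\dn)_+-d_2\up=2z_+,\qquad a_2\dn-b_3\up=ru.
\end{gather*}
The lengths thus determine every interval between switches. The other five conditions, for $A_2<0$, $B_3<0$, $B_3>0$, $C_1>0$ and $C_1<0$ in turn, are
\begin{equation}\label{rec1}
\begin{aligned}
x_+&=2r(v_+-mu_+/q)-4(w+z_+)+2ru,\\
rmw&=qy+smz-2su_+,\\
2r(u+w)&=qx_++2sz_+,\\
2y&=2u-\zeta+(P-2)x,\\
2m(z+w)-2y&=(P-2)(2w+2z_+-x_+)+ru+\zeta_+.
\end{aligned}
\end{equation}
Computing each of $b_3\up-b_2\up$ and $(b_3\dn)_+-d_1\dn$ in two ways gives the consistency conditions
\begin{equation}\label{rec2}
\begin{aligned}
\zeta+x+m(z+w)&=(2-r)u+rv+su_+,\\
su_+-ru+2(w+z_+)&=sv+\zeta_++x_+.
\end{aligned}
\end{equation}

Let $\mu$ denote the shift from one repetition to the next. We use the first four equations of (\ref{rec1}) to eliminate $v$, $y$, $x$ and $\zeta$. The remaining three are equivalent to the following system, in which the decimals are exact:
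{\small
\[
\begin{pmatrix}
7.6\mu^2-15.8\mu-9.02&9.24\mu-1.04&25.2-17\mu\\
15.39\mu^2-4.4\mu-16.06&0.63\mu+1.16&-2.31\mu\\
17.138\mu^3-8.778\mu^2+13.618\mu-12.958&19.76+4.84\mu-18.942\mu^2&11.97\mu-23.122\mu^2
\end{pmatrix}
\begin{pmatrix}u\\w\\z\end{pmatrix}=0.
\]}
The determinant is a nonzero multiple of a monic quintic which, to six decimal places, is
\[\chi(\mu)=\mu^5-1.572703\mu^4-1.082025\mu^3+2.534939\mu^2+0.003828\mu-1.\]
Changes of sign locate roots in $(-1.02,-1.01)$ and $(-0.67,-0.66)$, and a root $\lambda\approx1.185977$. The other two roots then have their sum in $(2.05,2.08)$ and their product in $(1.23,1.27)$. They are therefore complex conjugates, of modulus less than $1.13$. Hence $\lambda$ is simple, and larger than the modulus of every other root.

For $\mu=\lambda$, equations (\ref{rec1}) and (\ref{rec2}) have the solution
\[(u,v,w,z,x,y,\zeta)\approx(1,\ 1.7491,\ 1.2209,\ 0.9844,\ 1.0973,\ 1.5170,\ 0.1731).\]
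We place $b_2\up$ at $t=(2+qv)/(\lambda-1)$, so that each switching time is multiplied by $\lambda$ from one repetition to the next. This defines frequencies $f^*(t)=f^*(\lambda t)$ for all $t>0$, and scores $F^*(t)=\int_0^tg_f\,dt$ with $F^*(\lambda t)=\lambda F^*(t)$.

By construction, each component of $X^*$ vanishes at its own switches, and it is linear between the times listed in Table~\ref{tab}. The table shows that the switches occur in the assumed order and that all the signs are correct. So $X^*$ solves the switched system.

\begin{table}[ht]
\centering
\begin{tabular}{crrrrrrrr}
\toprule
switch&$t$&$A_2$&$B_2$&$D_1$&$B_3$&$C_1$&$D_2$&$\Psi/t$\\
\midrule
$b_2\up$&49.31&$-1.80$&0&$-3.80$&6.91&$-0.36$&1.47&0.0438\\
$c_1\up$&49.49&$-2.15$&0.38&$-3.09$&6.58&0&1.83&0.0564\\
$d_1\up$&50.24&$-4.41$&2.04&0&2.06&1.58&3.41&0.1252\\
$b_3\dn$&50.58&$-4.76$&1.39&1.41&0&2.30&4.13&0.1280\\
$b_2\dn$&51.31&$-3.30$&0&4.40&$-4.38$&1.57&2.68&0.0769\\
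$c_1\dn$&52.10&$-1.72$&$-1.50$&4.40&$-9.10$&0&1.10&0.0522\\
$d_2\dn$&52.65&$-0.62$&$-2.54$&4.40&$-10.15$&$-1.10$&0&0.0353\\
$a_2\up$&52.96&0&$-3.13$&4.40&$-9.46$&$-1.72$&$-0.62$&0.0377\\
$d_1\dn$&55.16&4.40&$-7.31$&0&$-0.22$&$-6.12$&$-5.02$&0.1335\\
$b_3\up$&55.22&4.40&$-7.19$&$-0.11$&0&$-6.23$&$-5.13$&0.1338\\
$a_2\dn$&57.42&0&$-2.35$&$-4.51$&9.24&$-1.61$&$-0.51$&0.0267\\
$d_2\up$&57.66&$-0.48$&$-1.82$&$-4.51$&9.77&$-1.34$&0&0.0238\\
\bottomrule
\end{tabular}
\caption{One repetition of the self-similar solution when $P=3.1$, with nonzero entries rounded. The function $\Psi$ is defined in (\ref{Psi}).}\label{tab}
\end{table}

The scores of $a_1$, $b_1$ and $c_3$ also have the correct sign. Let a bar denote the average over $[0,t]$. The least value of $\bar b_2$ occurs at $b_2\up$, and is $2/(2+qv)>0.218$. The table gives $\bar b_3=(2+D_2^*/t)/q>0.465$ and $D_1^*/t<0.09$. From (\ref{gains}),
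\begin{equation}\label{transverse}
\frac{A_1^*}t=1.2-2(\bar b_2+\bar b_3)<-0.1,\qquad\frac{B_1^*}t=-0.26,\qquad\frac{C_3^*}t=\frac{D_1^*}t-\bar b_2<-0.1.
\end{equation}

\subsection{Stability}

Choose $t_0$ between $d_2\up$ and the next $b_2\up$, and let $t_n=\lambda^nt_0$. The switches are separated, and at each one the relevant score has nonzero speed. This speed does not jump, because $g_f$ does not depend on $f$.

There is therefore a $\delta>0$ such that a displacement $\xi$ of $X^*(t_n)$ with $|\xi|\leq\delta t_n$ leads to the same twelve switches, and to a displacement $M\xi$ at time $t_{n+1}$. The matrix $M$ is a product of twelve shears, one for each switch, so it is invertible and independent of $n$.

\begin{lemma}\label{lem_M}
$\|M^n\|=O(\lambda^n)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The changes in the seven lengths in the $n$th repetition are $\ell(M^n\xi)$, for a fixed linear map $\ell$. They satisfy (\ref{rec1}) and (\ref{rec2}). The elimination above and Cramer's rule show that $\chi(\mu)$ annihilates this sequence, so $\ell(M^n\chi(M)\xi)=0$ for all $n$.

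A displacement that changes none of the lengths moves all the switching times equally. It is then a translation of $X^*$ in time, and is fixed by $M$. Hence $(M-1)\chi(M)=0$. The lemma follows, since $\lambda$ is a simple root of $(\mu-1)\chi(\mu)$ and all other roots have smaller modulus.
\end{proof}

We now return to (\ref{ode}), which is autonomous, and start it at time $t_N$. Take $\epsilon>0$ small, and then $N$ large. Choose $c_2$ and $d_3$ within $\epsilon$ of $0.3$, and the other nine scores within one of their starred values at $t_N$. This defines a nonempty open set of interior initial conditions.

Let $\xi_n=X(t_n)-X^*(t_n)$, and follow the solution for as long as
\begin{equation}\label{boot}
|\xi_n|\leq\delta t_n,\qquad A_1,B_1,C_3\leq-0.05t,\qquad|c_2-0.3|,\ |d_3-0.3|\leq2\epsilon.
\end{equation}
The frequencies $a_1$, $b_1$ and $c_3$ are then exponentially small, and $c_2$ and $d_3$ do not appear in $\dot X$.

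On $[t_n,t_{n+1}]$, compare $X$ with the solution of the switched system that has the same value at $t_n$. Near a switch of $f$, the other five scores have size of order $t_n$, so $F$ crosses zero at a speed exponentially close to a nonzero constant. Thus $\int|f-1_{F>0}|\,dt=O(1)$ across the switch. An existing error of $O(1)$ in $F$ moves the switch by $O(1)$. By induction over the twelve switches, the two solutions stay within $O(1)$ of each other, uniformly in $n$.

It follows that $\xi_{n+1}=M\xi_n+O(1)$. By Lemma~\ref{lem_M}, $\xi_n=O(\lambda^{n-N})=O(t_n/t_N)$, and the switching times are displaced by the same order. For all eleven frequencies, we therefore have
\begin{equation}\label{close}
\int_{t_N}^t|f-f^*|\,dt=O\big((\epsilon+1/t_N)\,t\big).
\end{equation}
By (\ref{transverse}) and (\ref{close}), $A_1$, $B_1$ and $C_3$ stay below $-0.09t$. The gains of $c_2$ and $d_3$ are $O(a_1+b_1)$, so the total change in these two frequencies tends to zero as $N\to\infty$. Every inequality in (\ref{boot}) thus holds with room to spare, and (\ref{close}) is valid for all $t\geq t_N$.

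\subsection{The profit of Player 2}

When $a_1=b_1=c_3=0$, (\ref{gains}) gives the identity
\[(2-P+c_1)b_3=24E_2^*-g_{a_2}-\frac2qg_{b_2}-\frac Pqg_{d_2}.\]
On the self-similar solution, $\int_0^tfg_f\,dt=F^+$ exactly for $f=a_2$, $b_2$ and $d_2$. By (\ref{profits}), $24p_2=24E_2^*t+\Psi$ there, where
\begin{equation}\label{Psi}
\Psi=A_2^-+\Big(B_2^+-\frac2qB_2\Big)+\Big(D_2^+-\frac PqD_2\Big).
\end{equation}
Since $\Psi$ is linear between switches, the extreme values of $\Psi/t$ appear in Table~\ref{tab}. They are $0.0238$ and $0.1338$. As $24E_2^*=-18/41$, the ratio $p_2/(E_2^*t)$ has maximum $0.946$ and minimum $0.695$, to three decimal places, in every repetition.

For solutions of (\ref{ode}) in our open set, (\ref{close}) shows that the upper and lower limits of this ratio differ from these values by $O(\epsilon+1/t_N)$. The change in the origin of time does not affect the limits. This proves Theorem~\ref{thm2}.

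\section{Conclusions}

The agreement between dynamic and equilibrium profits observed in \cite{Full} has a different status in the two ranges that we have studied. For $P_8<P<5$ and solutions attracted to $\F$, the long term rates agree exactly. By (\ref{exact}), Player 3 is never more than a bounded amount ahead of her equilibrium profit, but she can repeatedly fall behind it by an amount of order $\sqrt t$. Our construction uses the special feature of Solution 9, that both opponents share the task of catching her bluffs. This is what allows two forcing terms to be offset as in (\ref{slopes}).

For $P$ close to $3.1$, the agreement cannot be extended to all, or almost all, initial conditions. The equilibrium profits are unique there, yet Player 2's average profit can fail to converge, and can stay a fixed distance from its equilibrium value for all large times.

We have not shown that either behaviour is typical. The solutions in Theorem~\ref{thm1}(b) may form a set of measure zero, and we have not estimated the size of the open set in Theorem~\ref{thm2}. We also do not know whether Fermi acceleration occurs for $P>5$, where only one opponent mixes her calls against Player 3 at equilibrium.

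\end{document}
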